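\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\ba{\mathbf{a}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\om{\mathbf{\Omega}}
\def\lf{\underline{f}}
\def\ug{\underline{g}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}

\begin{document}
\title[A minimax bound for tri-diagonal moment matrices]{Optimization via tri-diagonal moment matrices: a sharp minimax bound in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre approximates the minimum of a polynomial $f$ by the smallest eigenvalue of a tri-diagonal matrix $J_r$ that encodes the integrals of $f,f^2,\ldots,f^{2r+1}$. We ask whether some other function of $J_r$ does better. Consider polynomials in $n$ variables, of degree at most $d$ and with values in $[0,1]$, on the box, simplex, ball or sphere with its uniform measure. Assume that $d\le n$ and $n+r\le\binom{n+d}{d}^c$, where $c>0$ is a small absolute constant. We construct two such polynomials with exactly the same matrix $J_r$ whose minima differ by at least a constant times $\min\{1,\frac nr\log(2+\frac{dr}{n})\}^2$. The smallest eigenvalue attains this accuracy, so in this range it is minimax optimal up to an absolute constant. On the discrete hypercube the same holds without the logarithm.
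\end{abstract}
\maketitle

\section{Introduction}

This paper determines how accurately the minimum of a polynomial in many variables can be read from the tri-diagonal matrix that Lasserre \cite{lasserre} associates with it. Lasserre uses one number extracted from this matrix, its smallest eigenvalue. We show that on the simple sets he considers, with the uniform measure and in a wide range of parameters, no other use of the matrix improves the worst-case error by more than a constant factor. The range includes matrices of any size polynomial in the dimension, once the degree is a large enough constant.

\subsection*{Background}
Let $\lambda$ be a probability measure with compact support $\om\subset\R^n$. For a polynomial $f$ let $\lf$ be its minimum on $\om$, and put
\begin{equation}\label{tau}
\tau_r(f)\,=\,\inf\Big\{\int f\,p(f)^2\,d\lambda:\ \int p(f)^2\,d\lambda=1,\ p\in\R[t],\ \deg p\le r\Big\}.
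\end{equation}
It is shown in \cite{lasserre} that $\tau_r(f)\downarrow\lf$, and that $\tau_r(f)$ is the smallest eigenvalue of the $(r+1)\times(r+1)$ Jacobi matrix $J_r(f)$ of the pushforward of $\lambda$ by $f$. This matrix is defined as soon as $f$ takes more than $r$ values on $\om$. It carries the same information as the vector of moments
\[
\mu_r(f)\,=\,\Big(\int f^k\,d\lambda\Big)_{1\le k\le 2r+1}.
\]

Slot and Laurent \cite{slot} proved that $\tau_r(f)-\lf=O(\log^2r/r^2)$ under a mild geometric condition. They also gave examples with error $\Omega(1/r^2)$, extending one of de Klerk and Laurent \cite{deklerk}. A recent preprint of Zhao \cite{zhao} takes up the gap between these two bounds, and reports the rate $O_f(1/r^2)$ in a subanalytic setting. These results fix $f$ and $n$, let $r\to\infty$, and concern the particular number $\tau_r(f)$.

One may hope to do better by using all of $J_r(f)$, for instance by extrapolating the sequence $\tau_1(f),\ldots,\tau_r(f)$, or by combining it with the $L^{2k}$ norms studied by Barvinok \cite{barvinok}. The hope has some basis. Pushforwards by polynomials of a given degree form a finite-dimensional family, and finitely many moments determine $\lf$ \emph{exactly} (Remark \ref{range}). So it is not enough to exhibit two measures on the line with equal moments and different supports. Both must be realized by polynomials of low degree.

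\subsection*{Contribution}
We consider polynomials of degree at most $d$ with values in $[0,1]$, and $\lambda$ is the uniform measure on the box, the simplex, the ball, the sphere or the discrete hypercube. Put
\begin{equation}\label{eps}
\eps(n,d,r)=
\begin{cases}
\min\big\{1,\frac nr\big\}^2&\text{on the discrete hypercube,}\\[3pt]
\min\big\{1,\frac nr\log\big(2+\frac{dr}{n}\big)\big\}^2&\text{on the other four sets.}
\end{cases}
\end{equation}

{\bf I.} Suppose that $d\le n$ and $n+r\le\binom{n+d}{d}^c$, for a small absolute constant $c>0$. Our main result is the construction of polynomials $f,g$ in this class with
\[
\mu_r(f)=\mu_r(g)\qquad\text{and}\qquad \lf-\ug\,\ge\,c\,\eps(n,d,r).
\]
The moments agree exactly. The resulting lower bound therefore applies to every procedure that reads $J_r$, whatever its running time and precision.

{\bf II.} For all $n\ge2$, $d$ and $r$ the smallest eigenvalue has error at most $32\,\eps(n,d,r)$. This is the Chebyshev argument of \cite{slot} with the constants tracked. Together with {\bf I} it gives the minimax error in the above range, with its dependence on $n$, $d$ and $r$. In particular the factor $\log^2r$ of Slot and Laurent cannot be removed from a bound that is uniform in $f$, even by changing the estimator. For fixed $\kappa>1$, $r=\lfloor n^\kappa\rfloor$ and a large enough constant degree, the minimax error on the four continuous sets has order $n^2\log^2r/r^2$ as $n\to\infty$.

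\medskip
The closest analogue concerns the Lanczos method. There the upper bound of Kuczy\'nski and Wo\'zniakowski \cite{kw} is complemented by lower bounds of Simchowitz, El Alaoui and Recht \cite{sar} and of Urschel \cite{urschel}. In that setting one is free to choose the spectrum, whereas here the spectral measure must come from a polynomial. Pairs of linear or quadratic functions with equal moments have been obtained by matching power sums of their coefficients \cite{dks,cllz}, which matches at most a constant multiple of $n$ moments. We need many more moments than variables, together with a gap between the minima. We know of no earlier lower bound for this problem that applies to all estimators.

The construction has three steps. The first gives two cubics with about $n$ equal moments and a constant gap. It uses the sparse parity systems of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck} or, on the simplex, a perturbation of the Chebyshev nodes in the spirit of \cite{dks}. The second step shrinks the gap and places it in a region of tiny volume. All $2r+1$ moments then agree to very high accuracy, and this is where the logarithm arises. The third and main step removes the remaining discrepancy by a perturbation of \emph{low degree}. It uses auxiliary variables with a small coupling, much as in the perturbative gadgets of quantum complexity \cite{jf}, and a classical iteration of Graves \cite{graves}.

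\section{Main result}

\subsection{Notation, definitions and preliminary results}
Let $n\ge2$. A \emph{simple set} is one of the following: the box $[-1,1]^n$, the simplex $\{\x\in\R^n_+:\sum_ix_i\le1\}$, the unit ball or unit sphere of $\R^n$, or the discrete hypercube $\{-1,1\}^n$. From now on $\om$ is a simple set and $\lambda$ is its uniform probability measure. Let $\cP_d$ be the set of real polynomials of degree at most $d$ with values in $[0,1]$ on $\om$. Logarithms are natural, and $T_k$ is the Chebyshev polynomial of degree $k$.

\subsection*{Univariate polynomials}
Let $\R[t]_R$ be the space of polynomials of degree at most $R$, with norm $\|p\|=\max_{[0,1]}|p|$. For $p\in\R[t]_R$ we use the inequalities of Markov and Bernstein \cite[Chapter 4]{devore}:
\[
\|p'\|\le2R^2\|p\|,\qquad |p(z)|\le e^{R\beta}\|p\|\quad\text{where }\cosh\beta=|z|+|1-z|,\ \beta\ge0.
\]
Let $z\in\mathbb{C}$ and $t\in[0,1]$ satisfy $|z-t|\le s$. Then
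\begin{align}
|p(z)|&\le e^{2R\sqrt s}\,\|p\|,\label{grow1}\\
|p(z)|&\le e^{Rs\sqrt{2/t}}\,\|p\|\qquad\text{if }0<t\le1/2.\label{grow2}
\end{align}
Indeed $\beta^2/2\le|z|+|1-z|-1\le2s$, which gives \eqref{grow1}. For \eqref{grow2}, add the inequality $|z|\le(|z|^2+t^2)/(2t)\le\mathrm{Re}\,z+s^2/(2t)$ to the analogous one for $1-z$. This yields $\beta^2/2\le s^2/t$.

\subsection*{Blocks}
The examples are built on products of independent blocks, in one of three models. A \emph{block of size $N$} is
\begin{itemize}
\item $[-1,1]^N$ in the \emph{box model}, used when $\om$ is the box;
\item $\{-1,1\}^N$ in the \emph{discrete model}, used for the hypercube;
\item $\{(s_0,\ldots,s_N)\in\R_+^{N+1}:\sum_is_i=1\}$ in the \emph{simplex model}, used for the simplex, the ball and the sphere.
\end{itemize}
The box and simplex models are called \emph{continuous}. Each block has its uniform probability measure, and $\E$ denotes expectation on a product of blocks.

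On a block of size $N$ put $\ell=\sum_i(1+x_i)/2$, or $\ell=\sum_ii\,s_i$ in the simplex model. This affine function has minimum $0$ and maximum $N$. In both continuous models, for every polynomial $\phi$,
\begin{equation}\label{spline}
\E\,\phi^{(N)}(\ell)\,=\,N!\;\phi[0,1,\ldots,N],
\end{equation}
where the brackets denote a divided difference. On the box this follows by integrating one variable at a time, and on the simplex it is the Hermite--Genocchi formula. So in both models $\ell$ is distributed as a sum of $N$ independent uniform variables on $[0,1]$. Hence, for $t\ge0$ and $k\le N$,
\begin{equation}\label{ell}
\PP(\ell\le Nt)\le\frac{(Nt)^N}{N!}\le(et)^N,\qquad |\E\,\phi^{(k)}(\ell)|\le2^k\max_{[0,N]}|\phi|.
\end{equation}

\begin{lem}\label{transfer}
Let $F_0,F_1$ be polynomials with values in $[0,1]$ on a product of blocks of sizes $N_i$, of degree at most $d_i$ in the $i$th block. Suppose that $\sum_i(N_i+1)\le n/2$, that $2\sum_id_i\le d$, and that $\E F_0^k=\E F_1^k$ for $k\le R$. Then there are $f,g\in\cP_d$ with $\lf=\min F_0$, $\ug=\min F_1$ and $\int f^kd\lambda=\int g^kd\lambda$ for $k\le R$.
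\end{lem}

\begin{proof}
On the box and the hypercube, ignore the unused variables. Otherwise, for $j\le n/2$ put $s_j=x_j$ on the simplex and $s_j=x_{2j-1}^2+x_{2j}^2$ on the ball or sphere. Form disjoint groups $s^{(i)}$ of $N_i+1$ of these functions, and let $\sigma_i$ be the sum of the $i$th group.

A uniform point of $\om$ can be obtained by normalizing independent exponential or Gaussian variables, with an independent radius in the case of the ball. A sum of two squared Gaussians is exponential. Moreover a vector of i.i.d.\ exponentials divided by its sum is uniform on a simplex and independent of that sum. So the vectors $s^{(i)}/\sigma_i$ are uniform on the blocks, independent of each other and of $(\sigma_i)_i$.

Let $W$ be $\prod_i\sigma_i^{d_i}$ divided by its maximum on $\om$, and put
\[
f\,=\,1-W\cdot\big(1-F_0(s^{(1)}/\sigma_1,s^{(2)}/\sigma_2,\ldots)\big).
\]
The denominators cancel, so $f$ is a polynomial of degree at most $d$. Its values on $\om$ lie in $[\min F_0,1]$. The vectors $s^{(i)}/\sigma_i$ can be chosen freely at a point where $W=1$, so $\lf=\min F_0$. Finally $\int(1-f)^kd\lambda=\int W^kd\lambda\cdot\E(1-F_0)^k$. Define $g$ from $F_1$ in the same way.
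\end{proof}

\subsection{Main result}

\begin{thm}\label{main}
There is an absolute constant $c>0$ with the following property. Let $\om\subset\R^n$ be a simple set with its uniform measure, let $d,r\ge1$, and let $\eps=\eps(n,d,r)$ be as in \eqref{eps}.

{\rm(a)} Every $f\in\cP_d$ satisfies $0\le\tau_r(f)-\lf\le32\,\eps$.

{\rm(b)} Assume that
\begin{equation}\label{hyp}
d\le n\qquad\text{and}\qquad n+r\le\binom{n+d}{d}^{c}.
\end{equation}
Then there are $f,g\in\cP_d$ with $\mu_r(f)=\mu_r(g)$ and $\lf-\ug\ge c\,\eps$.
\end{thm}

Define the worst-case error of the eigenvalue and the minimax error by
\[
E_r=\sup_{f\in\cP_d}\big(\tau_r(f)-\lf\big),\qquad
E_r^*=\inf_{\Phi}\,\sup_{f\in\cP_d}\big|\Phi(\mu_r(f))-\lf\big|,
\]
where $\Phi$ runs over \emph{all} maps $\R^{2r+1}\to\R$. Such a map may depend on $\om$, $d$ and $r$.

\begin{cor}\label{cor}
Under \eqref{hyp} one has $\frac c2\,\eps\le E_r^*\le E_r\le32\,\eps$.
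\end{cor}

\begin{proof}
By \eqref{tau}, $\tau_r(f)$ is a function of $\mu_r(f)$. Every $\Phi$ returns the same value for the two polynomials in Theorem \ref{main}(b).
\end{proof}

\begin{rem}\label{range}
Let $\kappa\ge1$ and fix $d\ge(\kappa+1)/c$. Since $\binom{n+d}{d}\ge(n/d)^d$, condition \eqref{hyp} holds for all $r\le n^\kappa$ when $n$ is large. For $d=n$ it holds whenever $n+r\le2^{cn}$.

Some upper bound on $r$ is necessary. For fixed $n$ and $d$, the differences $\int f^kd\lambda-\int g^kd\lambda$ are polynomials in the coefficients of $f$ and $g$. By Hilbert's basis theorem, finitely many of them generate the ideal of all of them (an argument of Belkin and Sinha \cite{belkin}). A compactly supported measure is determined by its moments, so $E_r^*=0$ for large $r$. On the hypercube $E_r=0$ for $r\ge2^n-1$ by the finite convergence lemma of \cite{lasserre}. There, for $d=n$, the range \eqref{hyp} is optimal up to the value of $c$.
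\end{rem}

\begin{proof}[Proof of Theorem \ref{main}{\rm(a)}]
We may assume that $\lf=0$, and clearly $0\le\tau_r(f)\le1$. For $0<h<1$ let $p(t)=T_r\big(\frac{1+h-2t}{1-h}\big)$. Then $|p|\le1$ on $[h,1]$. On $[0,h/2]$ we have $p\ge T_r(1+h)\ge\frac12(1+\sqrt h)^r\ge\frac12e^{r\sqrt h/2}$. Since $\int fp(f)^2d\lambda\le1+h\int p(f)^2d\lambda$, we obtain
\begin{equation}\label{needle}
\tau_r(f)\,\le\,h+\frac{4\,e^{-r\sqrt h}}{\lambda(f\le h/2)}.
\end{equation}
Suppose that $\om$ is convex. By Markov's inequality on segments, $f\le h/2$ on the image of $\om$ under the homothety of ratio $h/(2d^2)$ centered at a minimizer. On the sphere, Bernstein's inequality on great circles gives $f\le h/2$ on a cap of geodesic radius $h/d$. This cap has measure at least $(h/(\pi d))^{n-1}$. In both cases $\lambda(f\le h/2)\ge(h/(4d^2))^n$.

Put $y=2+dr/n$ and $\sqrt h=4\frac nr\log y$. If $h\ge1$ there is nothing to prove. Otherwise $4/h\le4d^2/h\le y^2$, so the last term of \eqref{needle} is at most $h\,y^{2+2n-4n}\le h$. Thus $\tau_r(f)\le2h$.

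On the hypercube we may assume that $r\le2^n$, since otherwise $\tau_r(f)=0$. Take $\sqrt h=4n/r$. The last term of \eqref{needle} is then at most $4\cdot2^ne^{-4n}\le h$.
\end{proof}

The next three subsections prove part (b).

\subsection{Approximate matching}
Throughout, $\gamma=10^{-5}$, $N\ge1/\gamma$ and $q=\lfloor\gamma N\rfloor$. The starting point is proved in the Appendix.

\begin{lem}\label{seed}
In each model there are polynomials $u_0,u_1$ on a product of two blocks of size $N$, of degree at most $3$ in each block, such that
\[
0\le u_0\le1,\qquad|u_1|\le1,\qquad\min u_1\le-\tfrac14,\qquad\E u_0^k=\E u_1^k\quad(k\le q).
\]
\end{lem}

We now trade the size of the gap for the number of moments.

\begin{lem}\label{approx}
Let $R\ge q$ and $D\ge1$ be integers. Put $Y=eDR/q$ in the continuous models and $Y=e$ in the discrete model. Define $\delta$ by
\begin{equation}\label{delta}
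\sqrt\delta\,=\,\frac1{36}\min\Big\{1,\frac qR\log Y\Big\}.
\end{equation}
There are polynomials $v_0,v_1$ on a product of three blocks of size $N$, of degrees at most $3$, $3$ and $D$ in these blocks, such that $0\le v_0\le1$, $|v_1|\le1$, $\min v_1\le-\delta/4$, and
\begin{equation}\label{approx1}
|\E\,p(v_0)-\E\,p(v_1)|\,\le\,4\,Y^{-q/12}\,\|p\|\qquad\forall p\in\R[t]_R.
\end{equation}
\end{lem}

\begin{proof}
In the continuous models let $\rho=\ell/N$ on a third block. In the discrete model let $\rho=0$. Put
\[
v_i\,=\,\rho/2+\delta\,(1-\rho)^D\,u_i,\qquad i=0,1.
\]
The assertions on the ranges are immediate. Let $\|p\|=1$, fix the value of $\rho$, and put $\phi(\zeta)=p(\rho/2+\delta(1-\rho)^D\zeta)$. In $\E\phi(u_0)-\E\phi(u_1)$ the Taylor terms of order at most $q$ cancel. By Cauchy's estimates, for every $A\ge2$,
\[
\Delta(\rho):=|\E\phi(u_0)-\E\phi(u_1)|\,\le\,2A^{-q}\max_{|\zeta|=A}|\phi(\zeta)|.
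\]
With $A=2$ and \eqref{grow1} this gives
\begin{equation}\label{crude}
\Delta(\rho)\,\le\,2^{1-q}e^{3R\sqrt\delta}\,\le\,2^{1-q}\,Y^{q/12}.
\end{equation}
In the discrete model \eqref{approx1} follows, because $e^{1/6}\le2$.

In the continuous models, \eqref{ell} gives
\[
\PP(\rho\le Y^{-1/3})\le\min\{1,eY^{-1/3}\}^N\le(eY^{-1/3})^{q/2}\le2^qY^{-q/6}.
\]
By \eqref{crude} this event contributes at most $2Y^{-q/12}$ to $\E\Delta(\rho)$.

If $\rho>Y^{-1/3}$, take $A=2Y^{1/6}$. Apply \eqref{grow2} with $t=\rho/2$ and $s=A\delta(1-\rho)^D\le A\delta/(eD\rho)$. The exponent in \eqref{grow2} is at most
\[
\frac{2AR\,\delta}{eD\rho^{3/2}}\,\le\,4Y^{2/3}\,\frac{R\,\delta}{eD}\,\le\,\frac{4q\log^2Y}{36^2\,Y^{1/3}}\,\le\,\frac q9,
\]
where we used $\log Y\le6Y^{1/6}$. Hence $\Delta(\rho)\le2^{1-q}Y^{-q/6}e^{q/9}\le2Y^{-q/12}$. Adding the two contributions proves \eqref{approx1}.
\end{proof}

\subsection{Exact matching}
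To correct $R$ moments we must be able to move mass at about $R^2$ prescribed points of $[0,1]$. The obvious perturbations that do so have degree growing with $R$. Instead we write these points with $L$ digits in base $m+1$, and select each digit by an \emph{affine} function of a few auxiliary variables.

For integers $m\ge1$ and $R\ge2$, and a polynomial $\phi$, put
\[
|\phi|_*\,=\,\sup_{k\ge0}\ (2R^2)^{-k}\max_{[0,m]}|\phi^{(k)}|.
\]
Let $B=2^m$ in the discrete model and $B=e^{40m^3}R^{4m}$ in the continuous models. The next lemma is also proved in the Appendix.

\begin{lem}\label{digit}
On a product of two blocks, of sizes $m$ and at most $4m^3$, there are a polynomial $Z$ and affine functions $h_0,\ldots,h_m$ with the following properties. The polynomial $Z$ has degree at most $2$ in each block and takes values in $[-R^{-3},m+R^{-3}]$. For $a=0,\ldots,m$ one has $|h_a|\le B$ and
\[
\big|\E[\phi(Z)\,h_a]-\phi(a)\big|\,\le\,R^{-1}|\phi|_*\qquad\forall\phi\in\R[t].
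\]
\end{lem}

\begin{prop}\label{exact}
Let $L\ge1$, $R\ge8L$ and $(m+1)^L>2R^2$. Let $v_0,v_1$ be polynomials on a product of blocks such that $0\le v_0\le1$, $|v_1|\le1$ and
\[
|\E\,p(v_0)-\E\,p(v_1)|\le\eta\,\|p\|\quad\forall p\in\R[t]_R,\qquad\text{where }\eta=2^{-16}R^{-4}B^{-2L}.
\]
Add one block of size $1$ and $L$ copies of the pair of blocks of Lemma \ref{digit}. On the enlarged product there are polynomials $F_0,F_1$ with values in $[-1,2]$ such that
\[
\E F_0^k=\E F_1^k\quad(k\le R),\qquad\min F_0\ge-R^{-2},\qquad\min F_1\le\min v_1.
\]
They have degree at most $3$ in each new block. In each old block the degree of $F_i$ is at most that of $v_i$.
\end{prop}

\begin{proof}
\emph{Step 1: selecting a point.} Let $Z_i$ and $h^{(i)}_a$, $i=1,\ldots,L$, be the independent copies of $Z$ and $h_a$. Put $\alpha_i=(m+1)^{i-1}/((m+1)^L-1)$. For $\ba\in\{0,\ldots,m\}^L$ put
\[
G=\sum_i\alpha_iZ_i,\qquad h_\ba=\prod_ih^{(i)}_{a_i},\qquad t_\ba=\sum_i\alpha_ia_i.
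\]
Since $m\sum_i\alpha_i=1$, the values of $G$ lie in $[-R^{-3},1+R^{-3}]$.

Extend $|\cdot|_*$ to polynomials in several variables by using all partial derivatives, with $k$ their total order and the maximum taken over $[0,m]$ in each variable. For $p\in\R[t]_R$ the polynomial $P(t_1,\ldots,t_L)=p(\sum_i\alpha_it_i)$ has $|P|_*\le\|p\|$, by Markov's inequality.

Write the functional $\phi\mapsto\E[\phi(Z)h_a]$ as evaluation at $a$ plus an error functional. Applied in one variable, both commute with differentiation in the other variables. So evaluation does not increase $|\cdot|_*$, and the error functional multiplies it by at most $1/R$. Applying this in each of the $L$ variables gives
\[
\big|\E[p(G)h_\ba]-p(t_\ba)\big|\,\le\,\big((1+1/R)^L-1\big)\|p\|\,\le\,\|p\|/4.
\]
The points $t_\ba$ form a uniform grid of $[0,1]$ with spacing at most $1/(2R^2)$. By Markov's inequality $\max_\ba|p(t_\ba)|\ge\|p\|/2$. Therefore
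\begin{equation}\label{norming}
\|p\|\,\le\,4\max_\ba\big|\E[p(G)h_\ba]\big|\qquad\forall p\in\R[t]_R.
\end{equation}

\emph{Step 2: the linearized problem.} Let $\xi$ be the function $\ell$ on the new block of size $1$. It is uniform on $[0,1]$, or on $\{0,1\}$ in the discrete model. Put
\[
F=(1-\xi)\,G+\xi\,v_0,\qquad F_1=(1-\xi)\,G+\xi\,v_1.
\]
Taking $\xi=1$ shows that $\min F_1\le\min v_1$. Let $\mathcal V=\{p\in\R[t]_R:\E\,p(v_0)=0\}$, with the norm $\|\cdot\|$. Define
\[
H_\ba=\frac{(G-v_0)\,h_\ba}{2B^L}\quad\text{(continuous)},\qquad H_\ba=\frac{(1-\xi)\,h_\ba}{B^L}\quad\text{(discrete)},
\]
so that $|H_\ba|\le1$. We claim that, with $M=8B^L$,
\begin{equation}\label{inject}
\|p\|\,\le\,M\max_\ba\big|\E[p'(F)H_\ba]\big|\qquad\forall p\in\mathcal V.
\end{equation}
In the continuous models, $\int_0^1p'(F)(G-v_0)\,d\xi=p(G)-p(v_0)$. Also $\E[p(v_0)h_\ba]=0$ by independence. So $\E[p'(F)H_\ba]=\E[p(G)h_\ba]/(2B^L)$, and \eqref{norming} applies. In the discrete model $\E[p'(F)H_\ba]=\E[p'(G)h_\ba]/(2B^L)$. Here we apply \eqref{norming} to $p'$, and note that $\|p\|\le\|p'\|$ because $p$ has a zero in $[0,1]$. This proves the claim.

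\emph{Step 3: iteration.} For a real vector $\theta=(\theta_\ba)$ define elements $\Psi(\theta)$ and $\Psi_1$ of the dual space $\mathcal V^*$ by
\[
\Psi(\theta)(p)=\E\,p\Big(F+\sum_\ba\theta_\ba H_\ba\Big),\qquad\Psi_1(p)=\E\,p(F_1).
\]
By \eqref{inject} and the Hahn--Banach theorem, every $\Lambda\in\mathcal V^*$ can be written as $\Psi'(0)\theta$ with $\|\theta\|_1\le M\|\Lambda\|$.

Let $I=[-R^{-2},1+R^{-2}]$. By \eqref{grow1} and Markov's inequality, $|p|\le8\|p\|$ and $|p''|\le32R^4\|p\|$ on $I$. Put $\epsilon_0=1/(64R^4M)$. If $\|\theta\|_1\le\epsilon_0$, then $F+\sum_\ba\theta_\ba H_\ba$ takes values in $I$. So for $\theta,\theta'$ in this ball,
\begin{equation}\label{contract}
\|\Psi(\theta')-\Psi(\theta)-\Psi'(0)(\theta'-\theta)\|\le32R^4\epsilon_0\|\theta'-\theta\|_1=\frac{\|\theta'-\theta\|_1}{2M}.
\end{equation}
For fixed $\xi$ and $G$, the polynomial $t\mapsto p((1-\xi)G+\xi t)$ has norm at most $8\|p\|$. The hypothesis on $v_0,v_1$ therefore gives $\|\Psi_1-\Psi(0)\|\le8\eta$.

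Start from $\theta^0=0$, and choose $\theta^{j+1}$ so that
\[
\Psi'(0)(\theta^{j+1}-\theta^j)=\Psi_1-\Psi(\theta^j),\qquad\|\theta^{j+1}-\theta^j\|_1\le M\|\Psi_1-\Psi(\theta^j)\|.
\]
By \eqref{contract} and induction, $\|\Psi_1-\Psi(\theta^j)\|\le8\eta\,2^{-j}$. The iterates stay in the ball because $16M\eta=\epsilon_0$. They converge to some $\theta$ with $\Psi(\theta)=\Psi_1$.

Put $F_0=F+\sum_\ba\theta_\ba H_\ba$, which takes values in $I$. Then $\E\,p(F_0)=\E\,p(F_1)$ for $p\in\mathcal V$ and for constant $p$, hence for all $p\in\R[t]_R$. The degree bounds can be read from the formulas.
\end{proof}

\subsection{Proof of Theorem \ref{main}(b)}
All implied constants below are absolute and independent of $c$. Since $\binom{n+d}{d}\le(n+1)^d$, condition \eqref{hyp} forces $n\ge d\ge1/c$. So $n$ and $d$ are as large as we wish once $c$ is small. Put
\[
R=2(n+r),\qquad N=\lfloor n/10\rfloor,\qquad D=\lfloor d/4\rfloor,\qquad m=\lceil(n/d)^{1/3}\rceil,
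\]
and let $L$ be the least integer with $(m+1)^L>2R^2$. Note that $\gamma n/20\le q\le n/10$. We have $\binom{n+d}{d}\le(e(1+n/d))^d\le(m+1)^{5d}$, and so $2R^2<(n+r)^3\le(m+1)^{15cd}$. Also $m^3\le8n/d$. Hence
\begin{equation}\label{sizes}
L\le16\,cd,\qquad Lm^3\le128\,cn,\qquad2\log R\le Lm.
\end{equation}
In particular $R\ge8L$. Let $v_0,v_1$ be given by Lemma \ref{approx}. They satisfy the hypothesis of Proposition \ref{exact} provided that
\begin{equation}\label{budget}
18\log2+4\log R+2L\log B\,\le\,\frac q{12}\log Y.
\end{equation}
The right-hand side is at least $\gamma n\log Y/240$, and $\log Y\ge1$. By \eqref{sizes} the left-hand side is $O(cn)$ in the discrete model, and $O(cn)+8Lm\log R$ in the continuous models. For the last term there are two cases.
\begin{itemize}
\item If $R\ge n^2$, then $Y\ge R/n\ge\sqrt R$, so $Lm\log R=O(cn\log Y)$.
\item If $R<n^2$, then $L=O(\log n)$, so $Lm\log R=O(n^{1/3}\log^2n)$.
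\end{itemize}
Thus \eqref{budget} holds when $c$ is small enough, and Proposition \ref{exact} provides $F_0$ and $F_1$. Since $\delta\ge(q/(36R))^2$ and $q$ is large,
\[
\min F_0-\min F_1\,\ge\,\delta/4-R^{-2}\,\ge\,\delta/8.
\]

We apply Lemma \ref{transfer} to $(F_0+1)/3$ and $(F_1+1)/3$. Its two size conditions follow from \eqref{sizes} for small $c$:
\[
\sum_i(N_i+1)\le3N+5+7Lm^3\le n/2,\qquad2\sum_id_i\le2(D+9+6L)\le d.
\]
We obtain $f,g\in\cP_d$ with equal moments up to order $R\ge2r+1$, and with $\lf-\ug\ge\delta/24$.

Finally $q/R\ge\frac{\gamma}{80}\min\{1,n/r\}$, and in the continuous models $Y\ge2+dr/n$. Comparing \eqref{delta} with \eqref{eps} gives $\delta\ge c_1\eps$ for an absolute constant $c_1>0$. It remains to take $c\le c_1/24$.\qed

\subsection*{Discussion}
The pair $(f,g)$ depends on $r$. The theorem is therefore compatible with faster asymptotic rates for a fixed polynomial. It shows that such rates cannot hold uniformly over $\cP_d$ in the range \eqref{hyp}.

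The theorem also covers lower bounds on $\lf$. A rule that returns a valid lower bound for every $f\in\cP_d$ from $\mu_r(f)$ alone must return at most $\ug$ for the polynomial $f$ of part (b). Its error is then at least $c\,\eps$. The simple rule $\tau_r(f)-32\,\eps$ is valid and has error at most $32\,\eps$.

The obstruction is the loss of information in passing from $f$ to $J_r(f)$. It does not apply to methods that use the coefficients of $f$ in other ways, such as the Moment-SOS hierarchy.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{seed} in the box and discrete models]
One block suffices. Choose $8N$ triples of indices in $\{1,\ldots,N\}$, all entries being independent and uniform. Let $\chi_j$ be the product of those $x_i$ whose index occurs an odd number of times in the $j$th triple. It is a multilinear monomial of degree $1$ or $3$.

Call a nonempty set of triples \emph{even} if every index occurs in it an even number of times in total. The $3k$ entries of an even set of size $k$ can be split into pairs of equal entries. So a given set of size $k$ is even with probability at most $(3k/N)^{3k/2}$. The expected number of even sets of size at most $q$ is at most
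\[
\sum_{k=1}^q\Big(\frac{8eN}k\Big)^k\Big(\frac{3k}N\Big)^{3k/2}\le\sum_{k\ge1}(114\sqrt\gamma)^k<1.
\]
Fix a choice with no such set. For $b\in\{-1,1\}^{8N}$ put $U_b=\frac1{8N}\sum_jb_j\chi_j$.

Expand $U_b^k$ for $k\le q$. If some $\chi_j$ has an odd exponent in a term, then so does some variable, and the term has mean zero. The other terms do not depend on $b$. So $\E U_b^k$ is independent of $b$.

For random $b$ and a fixed vertex $\x$, Hoeffding's inequality shows that $|U_b(\x)|>1/2$ with probability at most $2e^{-N}$. Since $2^{N+1}e^{-N}<1$, some $b$ has $|U_b|\le1/2$ at every vertex, and hence on the whole box by multilinearity. On the other hand $U_{\mathbf1}(-1,\ldots,-1)=-1$. Take $u_0=U_b/2+1/4$ and $u_1=U_{\mathbf1}/2+1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{seed} in the simplex model]
Let $s,s'$ be the coordinates of the two blocks. Let $K=N+1$ and let $a_0,\ldots,a_N$ be the zeros of $T_K$. Put
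\[
\psi=2(s_0')^3,\qquad U_1=\sum_ia_is_i-\psi.
\]
Then $-3\le U_1\le1$ and $\min U_1\le-2$. We shall find $a_i'\in[-1,1]$ such that $U_0=\sum_ia_i's_i$ has the same first $q$ moments as $U_1$. The polynomials $u_i=(U_i+1)/4$ then have the required properties.

For any real $a_i$ and large $|z|$, the Hermite--Genocchi formula applied to $t\mapsto1/(z-t)$ gives $\E(z-\sum_ia_is_i)^{-K}=\prod_i(z-a_i)^{-1}$. Hence
\[
\E(z-U_1)^{-K}=\Theta\cdot\prod_i(z-a_i)^{-1},\qquad\Theta=\E\prod_i\Big(1+\frac\psi{z-a_i}\Big)^{-1}.
\]
Write $z=(\zeta+1/\zeta)/2$ and view $\Theta$ as a power series in $\zeta$. Let $|\cdot|_q$ be the sum of the absolute values of the coefficients of order at most $q$. This seminorm is submultiplicative.

For $a\in[-1,1]$ the series $1/(z-a)=2\zeta/(1-2a\zeta+\zeta^2)$ is dominated coefficientwise by $2\zeta/(1-\zeta)^2$. Moreover $\E(s_0')^k=\binom{N+k}{k}^{-1}\le(k/N)^k$. Therefore
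\begin{align*}
|\Theta-1|_q&\le\sum_{j=1}^q\binom{N+j}{j}\,\E(2\psi)^j\,\binom{q+j}{2j}\\
&\le\sum_{j=1}^q\Big(\frac{2eN}j\Big)^j4^j\Big(\frac{3j}N\Big)^{3j}\Big(\frac{eq}j\Big)^{2j}\le\sum_{j\ge1}(216\,e^3\gamma^2)^j\le\frac13.
\end{align*}
It follows that $1/\Theta=1+\sum_{k\ge1}g_k\zeta^k$ with $\sum_{k=1}^q|g_k|\le1/2$.

The polynomial $P=T_K+\sum_{k=1}^qg_kT_{K-k}$ has the same leading coefficient as $T_K$. It alternates in sign at the $K+1$ points of $[-1,1]$ where $|T_K|=1$. So it has $K$ zeros $a_i'\in[-1,1]$. Since $2\zeta^KT_{K-k}(z)=\zeta^k+\zeta^{2K-k}$, we have $T_K(z)/P(z)=\Theta+O(\zeta^{q+1})$. Consequently, as $z\to\infty$,
\[
\E(z-U_0)^{-K}=\frac{T_K(z)}{P(z)}\prod_i(z-a_i)^{-1}=\E(z-U_1)^{-K}+O(z^{-K-q-1}).
\]
Expanding in powers of $1/z$ gives $\E U_0^k=\E U_1^k$ for $k\le q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{digit} in the discrete model]
Only the block of size $m$ is needed. Put $x_0=1$ and $Z=\sum_{i=1}^m(1-x_{i-1}x_i)/2$. The products $x_{i-1}x_i$ are independent uniform signs, and $x_k$ is the product of the first $k$ of them. Hence
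\[
\E[t^Zx_k]=2^{-m}(1-t)^k(1+t)^{m-k},\qquad k=0,\ldots,m.
\]
Expanding $t^a=2^{-m}\big((1+t)-(1-t)\big)^a\big((1+t)+(1-t)\big)^{m-a}$ gives $t^a=\sum_kc_{ak}\E[t^Zx_k]$ with $\sum_k|c_{ak}|\le2^m$. So $h_a=\sum_kc_{ak}x_k$ satisfies $\E[\phi(Z)h_a]=\phi(a)$ for all $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{digit} in the continuous models]
Take $\ell$ on the block of size $m$, and put $z=\ell/m$. Let $\omega_a(t)$ be the product of the $t-j$ over $j\in\{0,\ldots,m\}\setminus\{a\}$. Then $(\phi\,\omega_a)[0,\ldots,m]=\phi(a)$. By \eqref{spline} and the Leibniz rule,
\[
\phi(a)=\sum_{k=0}^m\binom mk\,\E\Big[\phi^{(k)}(\ell)\,\frac{\omega_a^{(m-k)}(\ell)}{m!}\Big].
\]
By Rolle's theorem, $\omega_a^{(m-k)}/m!$ is $1/k!$ times a monic polynomial of degree $k$ with all its zeros in $[0,m]$. As a polynomial in $z$, its coefficients have absolute sum at most $(2m)^k/k!\le e^{2m}$. Therefore
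\begin{equation}\label{point}
\phi(a)=\sum_{0\le j\le k\le m}c_{ajk}\,\E[\phi^{(k)}(\ell)\,z^j],\qquad\sum_{j,k}|c_{ajk}|\le e^{3m}.
\end{equation}
We shall produce each term of \eqref{point} with an affine multiplier.

Let $V=\sum_{k=1}^mk(k+1)\le2m^3$. On a second block of size $2V$ put $y_i=x_i$ in the box model and $y_i=s_{2i-1}-s_{2i}$ in the simplex model, for $1\le i\le V$. Then $|y_i|\le1$, and the law of $(y_i)$ is invariant under permutations and sign changes. The mean of $y_1^2\cdots y_k^2$ is $3^{-k}$ in the box model and $2^k(2V)!/(2V+2k)!$ in the simplex model. So for $k\le m$,
\[
\beta_k:=V^{-k}\,\E[y_1^2\cdots y_k^2]\,\ge\,(16V^3)^{-k}.
\]
Give each pair $(j,k)$ with $0\le j\le k\le m$ its own $k$ variables $y_1',\ldots,y_k'$ among the $y_i$. Put $y_0'=1$ and $y_{jk}=y_k'$. The \emph{path} of $(j,k)$ consists of the $k$ terms
\[
z\,y_{i-1}'y_i'\quad(1\le i\le j),\qquad y_{i-1}'y_i'\quad(j<i\le k).
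\]
Let $Q$ be the average of all $V$ terms of all paths, and put
\[
Z=\ell+wQ,\qquad w=\frac1{2\Gamma R^3},\qquad\Gamma=(2m)^{20m}.
\]
Since $|Q|\le1$, the polynomial $Z$ has the required degree and range.

Consider $\pi_\nu(\ell)=\E[y_{jk}Q^\nu\mid\ell]$. In the expansion of $y_{jk}Q^\nu$, a monomial contributes only if every $y_i$ has an even exponent. Working backwards from $y_k'$, this forces each of the $k$ terms of the path of $(j,k)$ to occur an odd number of times. Hence
\[
\pi_\nu=0\quad(\nu<k),\qquad\pi_k=k!\,\beta_k\,z^j.
\]
For $\nu>k$, $\pi_\nu$ is a polynomial in $z$ of degree at most $\nu$ whose coefficients have absolute sum at most $1$. So $|\pi_\nu^{(i)}|\le\nu^i$ on $[0,m]$. Let $S=2R^2$. We use the identity
\[
\phi^{(\nu)}\pi_\nu=\sum_{i=0}^k(-1)^i\binom ki\big(\phi^{(\nu-k)}\pi_\nu^{(i)}\big)^{(k-i)}.
\]
Together with the second bound in \eqref{ell}, it gives
\[
\frac1{\nu!}\big|\E[\phi^{(\nu)}(\ell)\pi_\nu(\ell)]\big|\le\frac{(\nu+2)^k}{\nu!}\,S^{\nu-k}|\phi|_*\le e^{\nu+2}S^{\nu-k}|\phi|_*.
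\]
Now expand $\phi(\ell+wQ)$ by Taylor's formula, which is a finite sum. Since $ewS\le1/2$,
\begin{equation}\label{path}
\big|\E[\phi(Z)\,y_{jk}]-w^k\beta_k\,\E[\phi^{(k)}(\ell)z^j]\big|\,\le\,2e^{k+3}\,w^{k+1}S\,|\phi|_*.
\end{equation}

Put $h_a=\sum_{j,k}c_{ajk}\,w^{-k}\beta_k^{-1}\,y_{jk}$. We have $16V^3\le128m^9$, and hence $2e^{4m+3}(16V^3)^m\le\Gamma$. By \eqref{point} and \eqref{path},
\[
\big|\E[\phi(Z)h_a]-\phi(a)\big|\le\Gamma wS\,|\phi|_*=R^{-1}|\phi|_*.
\]
Finally $|h_a|\le\Gamma w^{-m}=\Gamma^{m+1}(2R^3)^m\le e^{40m^3}R^{4m}$, because $\log(2m)\le m$.
\end{proof}

\section{Conclusion}

On the five simple sets with their uniform measures, and in the range \eqref{hyp}, the smallest eigenvalue of $J_r(f)$ is an optimal estimator of $\lf$ up to an absolute constant. The minimax error is of order $\eps(n,d,r)$. In this range, a substantially better worst-case guarantee requires information about $f$ beyond the first $2r+1$ integrals of its powers against the uniform measure.

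Three questions remain. First, we have not optimized $c$, and \eqref{hyp} forces $d\ge1/c$, so the lower bound says nothing about quadratic or cubic polynomials. Second, \cite{lasserre} leaves the reference measure to the user, while our exact matching relies on the identity \eqref{spline} for the uniform measure. We do not know whether another measure can lower the minimax error. Third, for fixed degree $E_r^*$ has order $\eps$ up to $r\approx n^{cd}$ and vanishes for large $r$. Its order of magnitude between these two regimes is not determined here.

\begin{thebibliography}{99}

\bibitem{barvinok} A. Barvinok, Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits, \emph{Found. Comput. Math.} 2 (2002), 393--412.

\bibitem{belkin} M. Belkin and K. Sinha, Polynomial learning of distribution families, arXiv:1004.4864.

\bibitem{cllz} S. Chen, J. Li, Y. Li and A. R. Zhang, Learning polynomial transformations, arXiv:2204.04209.

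\bibitem{deklerk} E. de Klerk and M. Laurent, Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube, \emph{Math. Oper. Res.} 45 (2020), 86--98.

\bibitem{devore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{dks} I. Diakonikolas, D. M. Kane and A. Stewart, Optimal learning via the Fourier transform for sums of independent integer random variables, arXiv:1505.00662.

\bibitem{graves} L. M. Graves, Some mapping theorems, \emph{Duke Math. J.} 17 (1950), 111--114.

\bibitem{grigoriev} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, \emph{Theoret. Comput. Sci.} 259 (2001), 613--622.

\bibitem{jf} S. P. Jordan and E. Farhi, Perturbative gadgets at arbitrary orders, \emph{Phys. Rev. A} 77 (2008), 062329.

\bibitem{kw} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 1094--1122.

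\bibitem{lasserre} J. B. Lasserre, Connecting optimization with spectral analysis of tri-diagonal matrices, arXiv:1907.09784.

\bibitem{schoenebeck} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, \emph{Proc. FOCS} 2008.

\bibitem{sar} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, \emph{Proc. STOC} 2018.

\bibitem{slot} L. Slot and M. Laurent, Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization, \emph{Math. Program.} 188 (2021), 443--460.

\bibitem{urschel} J. C. Urschel, Uniform error estimates for the Lanczos method, arXiv:2003.09362.

\bibitem{zhao} G. Zhao, Stochastic operator algebras: intrinsic cumulant geometry, arXiv:2606.29292.

\end{thebibliography}
\end{document}
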